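# Polygons and staircases: the superlinear phase of the CG method for anisotropic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The passage of the conjugate gradient method from linear to superlinear convergence is usually regarded as gradual. We show that it is abrupt for the five-point discretization of $-\varepsilon\partial_x^2-\partial_y^2$ on the unit square with small $\varepsilon$ and small mesh size $h$. The results concern the worst-case error in exact arithmetic. If $h^2\ll\varepsilon\ll1$, the rescaled logarithmic convergence curve tends to a polygon: the rate equals the classical linear rate for $h^{-1}\varepsilon^{-1/2}$ iterations, twice that rate for equally many further iterations, then three times that rate, and so on. For a class of more general cross-sections, the slopes are given by their eigenfrequencies. If $\varepsilon=O(h^2)$, the curve is a staircase. We estimate any fixed number of its steps from both sides up to constant factors, and show that for each fixed $j\ge1$ the single iteration number $j(1/h+1)$ reduces the error by a factor bounded away from one.

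## 1 Introduction

Let $A$ be a symmetric positive definite (spd) matrix of order $n$ with spectrum $S$. In exact arithmetic, the errors $e_k$ of the conjugate gradient (CG) method satisfy

$$E_k:=\max_{e_0\neq0}\frac{\|e_k\|_A}{\|e_0\|_A}=\min_{\deg P\le k,\ P(0)=1}\ \max_{\lambda\in S}|P(\lambda)|,\tag{1}$$

see [8]. Axelsson and Karátson [1] asked at which index the superlinear phase of convergence is reached. By comparing two upper bounds for (1), they bounded this index by $c_0n$ for certain spectra without clustering, while for the discrete Laplacian they observed the order $\sqrt n$.

They also tested the operator $-\varepsilon\partial_x^2-\partial_y^2$. For moderately small $\varepsilon$ the slow phase was long. For smaller $\varepsilon$ a brief superlinear phase appeared, broke off, and was followed by a second one. This suggests the question of the present paper: *when, how sharply, and how many times does the CG method accelerate on this problem?*

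The answer depends on the ratio $\varepsilon/h^2$. If $\varepsilon\to0$ and $\varepsilon/h^2\to\infty$, we prove for every fixed $\tau>0$ that

$$\sqrt\varepsilon\,\ln\frac1{E_k}\ \to\ \pi\big(\tau+(\tau-1)^++(\tau-2)^++\cdots\big)\qquad\text{when}\quad k\sim\frac{\tau}{h\sqrt\varepsilon}.\tag{2}$$

Thus the superlinear phase has an asymptotically exact starting point, and it consists of a succession of linear phases. For $\varepsilon=h^\alpha$, $0<\alpha<2$, the starting point is $n^{1/2+\alpha/4}$, so every exponent between the two in [1] occurs. If $\varepsilon=O(h^2)$, the accelerations occur near the multiples of $1/h$ instead, and a fixed fraction of the worst-case error is removed within one iteration.

The closest earlier work is the theory of Beckermann and Kuijlaars [4, 5], based on Rakhmanov's constrained energy problem [12]. It bounds, and under separation conditions determines, the limit of $E_k^{1/k}$ when $k$ is proportional to $n$. In (2) we have $k=o(n)$ and $E_k^{1/k}\to1$, so that limit does not detect the polygon. The principle that the eigenvalue density constrains the zeros of the polynomials is theirs, and Lemma 4.4 is a local form of it.

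Beckermann and Helart [3] give upper bounds for a single matrix, which are sharp up to a constant among polynomials that annihilate a given number of the smallest eigenvalues and are measured on the remaining interval. Our upper bound is of this kind, as are the earlier ones in [2]. The main work here is the matching lower bound over all polynomials, with no arithmetic condition on $\varepsilon$.

For $\varepsilon=0$, the worst case in the next-to-last step was studied in [11]. The effect of tight eigenvalue clusters on CG is discussed in [6, 9], and experiments on anisotropic grids are reported in [14]. We know of no earlier statement of (2) or of the theorems in Section 5.

## 2 Basic estimates and the problem

Let $h=1/N$ and $D=N^2\,\mathrm{tridiag}(-1,2,-1)$, of order $N-1$. Its eigenvalues $d_j=4N^2\sin^2\frac{\pi j}{2N}$ satisfy

$$4j^2\le d_j\le\pi^2j^2,\qquad d_{N-j}=4N^2-d_j,\qquad |d_i-d_j|\ge4|i-j|\min\{i+j,\,2N-i-j\}.\tag{3}$$

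The annihilating polynomial of $D$ is

$$\chi(x):=\prod_{j=1}^{N-1}\Big(1-\frac x{d_j}\Big)=\frac{\sin N\theta}{N\sin\theta},\qquad x=4N^2\sin^2\frac\theta2.\tag{4}$$

We consider the matrices

$$A=\varepsilon D\otimes I+I\otimes B,$$

where $B$ is spd with distinct eigenvalues $b_1<b_2<\cdots$. The matrix $B$ represents the cross-section, and $B=D$ gives the test problem of [1]. We write

$$a:=\varepsilon^{-1/2},\qquad\beta:=\varepsilon N^2,\qquad M:=\max S,\qquad L:=\tfrac12a\sqrt M.$$

The spectrum is the union of the *bands* $S_l=\{b_l+\varepsilon d_j:1\le j\le N-1\}$, which may overlap. The numbers $b_l$ and $b_l+4\beta$ are called the *edges* of $S_l$.

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $|p|\le1$ on $S$. Then

$$1/E_k=\sup\{|p(0)|:p\in\mathcal P_k\}.\tag{5}$$

The *linear estimate* is $E_k\le2q^k$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is the condition number of $A$. For $\delta>0$ we define the *entering index* $\sigma(\delta)$ as the least $\sigma\ge1$ such that

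$$E_k\le q^{(1+\delta)k}\qquad(k\ge\sigma).\tag{6}$$

Unlike the index in [1], it refers to the true worst-case error. Our problem is to find $\sigma(\delta)$ and the shape of the curve $k\mapsto E_k$.

## 3 The polygonal convergence curve

In this section we treat the case $h^2\ll\varepsilon\ll1$. We begin with an upper bound, valid for all parameters, which spends about $L$ iterations on each of the lowest bands.

**Proposition 3.1** *Let $m\ge0$ and let $B$ have at least $m+1$ distinct eigenvalues. Define $\vartheta\in(0,\pi/2]$ by $\sin^2\vartheta=\min\{1,b_{m+1}/(4\beta)\}$, and let $K=\lceil L\vartheta/\sin\vartheta\rceil$. Then for $k\ge mK$,*

$$E_k\le2^{m+1}\exp\Big(-\frac aL\Big[K\sum_{l=1}^m\sqrt{b_l}+(k-mK)\sqrt{b_{m+1}}\Big]\Big).\tag{7}$$

Proof. Let $Q_l$ be the Chebyshev polynomial for $[b_l,M]$, normalized by $Q_l(0)=1$. We give it the degree $K$ for $l\le m$ and the degree $k-mK$ for $l=m+1$. On $[b_l,M]$ we have $|Q_l|\le2\exp(-2\sqrt{b_l/M}\,\deg Q_l)$, and $2/\sqrt M=a/L$.

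For $l\le m$, the zeros of $Q_l$ are $\xi_j=b_l+(M-b_l)\sin^2\frac{(2j-1)\pi}{4K}$. Suppose that $x_j:=b_l+\varepsilon d_j<b_{m+1}$, and put $t=\pi j/(2N)$. Then $t\le\vartheta$, so $K\ge Lt/\sin t$. Since $M\ge\varepsilon d_j$, we have $L\ge N\sin t$, whence $K\ge j$. Further,

$$\xi_j-b_l\le M\Big(\frac{\pi j}{2K}\Big)^2=4\varepsilon N^2\Big(\frac{Lt}K\Big)^2\le4\varepsilon N^2\sin^2t=x_j-b_l.$$

Hence replacing the factor $1-\lambda/\xi_j$ by $1-\lambda/x_j$ does not increase $|Q_l|$ on $[b_{m+1},M]$. After all such replacements, the product $Q_1\cdots Q_{m+1}$ vanishes at every eigenvalue below $b_{m+1}$ and obeys (7) at the others. ∎

Now let $N\to\infty$, possibly along a subsequence, with $\varepsilon$ and $B$ depending on $N$. Fix an integer $m_0\ge1$.

**Assumption 3.1**

(i) $\varepsilon\to0$ and $\beta\to\infty$.

(ii) $b_l\to\omega_l^2$ for $l\le m_0$, where $0<\omega_1<\dots<\omega_{m_0}<\infty$.

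(iii) There is a constant $\Gamma\ge1$ such that every $\lambda\in[1,M]$ lies within distance $\Gamma\sqrt\lambda$ of a band edge.

Note that (i) implies $a\to\infty$, $N/a\to\infty$ and $M\to\infty$. We introduce the piecewise linear function

$$F(\tau):=\omega_1+\dots+\omega_m+(\tau-m)\,\omega_{m+1}\qquad(m\le\tau\le m+1,\ \ m=0,\dots,m_0-1).$$

**Theorem 3.1** *Let Assumption 3.1 hold and let $k/L\to\tau\in[0,m_0)$. Then*

$$\sqrt\varepsilon\,\ln(1/E_k)\to F(\tau).$$

The proof is given in Section 4. We first draw two consequences.

**Corollary 3.1** *Let Assumption 3.1 hold with $m_0\ge2$, and let $0<\delta<(\omega_2-\omega_1)/(2\omega_1)$. Then*

$$\frac{\sigma(\delta)}L\to\tau_\delta:=\frac{\omega_2-\omega_1}{\omega_2-(1+\delta)\omega_1}.$$

Proof. We have $(L/a)\ln(1/q)\to\omega_1$. The function $F(\tau)-(1+\delta)\omega_1\tau$ is negative on $(0,\tau_\delta)$ and positive on $(\tau_\delta,2)$, where $1<\tau_\delta<2$. Let $k=\lceil\tau L\rceil$ and let $N$ be large. If $0<\tau<\tau_\delta$, the inequality in (6) fails by Theorem 3.1. If $\tau_\delta<\tau<2$, the bound (7) with $m=1$ is below $q^{(1+\delta)k}$. It stays so for all larger $k$, since $\omega_2>(1+\delta)\omega_1$. ∎

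**Corollary 3.2** *Under the conditions of Theorem 3.1, suppose that the projection of $e_0$ on each eigenspace of $A$ has $A$-norm at least $w\|e_0\|_A$, where $\ln w=o(a)$. Then $\sqrt\varepsilon\,\ln(\|e_0\|_A/\|e_k\|_A)\to F(\tau)$.*

Proof. Since $e_k=P(A)e_0$ with $P$ admissible in (1), we have $wE_k\le\|e_k\|_A/\|e_0\|_A\le E_k$. ∎

**Example 1** (The anisotropic test problem). Let $B=D$ and assume (i). Then (ii) holds for every $m_0$, with $\omega_l=\pi l$.

For each $x\in[0,4N^2]$ there is an $l$ with $|\sqrt x-\sqrt{d_l}|\le\pi$, so that $|x-d_l|\le2\pi\sqrt x+\pi^2$. For $\varepsilon\le1$, every $\lambda\in[1,M]$ has the form $x$ or $x+4\beta$ with such an $x$. Hence (iii) holds with $\Gamma=17$.

Since $L\sim h^{-1}\varepsilon^{-1/2}$, we obtain (2), and

$$\sigma(\delta)\sim\frac1{(1-\delta)\,h\sqrt\varepsilon}\qquad(0<\delta<1/2).$$

Now let $\varepsilon=h^\alpha$ with $0<\alpha<2$, and let $e_0$ be a standard Gaussian vector. With probability tending to one, its coordinates in an orthonormal eigenbasis have moduli between $n^{-2}$ and $n$. As $\kappa=O(n)$ and $\ln n=o(a)$, Corollary 3.2 applies. Thus a single CG run with a random initial error follows the same polygon.

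**Example 2** (The Laplacian on a long rectangle). Take the five-point Dirichlet Laplacian on $(0,a)\times(0,1)$ with square cells of side $1/N'$, where $a,N'\to\infty$ at arbitrary rates. Here $N=aN'$, $\beta=N'^2$, and $B$ is the matrix $D$ for $N'$. The assumptions are checked as above, and $L\sim\sqrt2N$. The rate is therefore $1,2,3,\dots$ times the linear rate on successive blocks of $\sqrt2N$ iterations.

**Example 3** (A square cross-section). For $-\varepsilon\partial_x^2-\partial_y^2-\partial_z^2$ on the unit cube, $B=D\otimes I+I\otimes D$. Assume (i). Condition (iii) follows as in Example 1 from the eigenvalues $d_1+d_l$ and $d_{N-1}+d_l$ of $B$. The first slopes are $\pi\sqrt2,\ \pi\sqrt5,\ \pi\sqrt8,\ \pi\sqrt{10}$.

## 4 Lower estimates via subharmonic functions

The aim of this section is to show that no polynomial does asymptotically better than the one in Proposition 3.1. We first bound the growth of the polynomials in $\mathcal P_k$ roughly, and then sharpen the bound by dividing out the lowest bands. Assumption 3.1 holds throughout, and $N$ is large.

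### 4.1 A rough growth estimate

**Lemma 4.1** *Let $\nu$ be an integer with $2a+1\le\nu\le N/2$. Let $r\ge\pi^2\varepsilon\nu^2$, and let $\lambda_0$ lie within distance $r$ of a band edge. Then every $p\in\mathcal P_k$ satisfies*

$$|p(\lambda_0)|\le(4r)^\nu+2^{-\nu}\max_{|\lambda-\lambda_0|=6r}|p(\lambda)|.$$

Proof. Let $b$ be the edge. By (3), for one choice of sign the points $x_j=b\pm\varepsilon d_j$, $1\le j\le\nu$, belong to $S$. They satisfy $|x_j-\lambda_0|\le2r$, and

$$\prod_{i\ne j}|x_i-x_j|\ge(4\varepsilon)^{\nu-1}\frac{(\nu-j)!\,(\nu+j)!}{2j^2}\ge\frac12(4\varepsilon)^{\nu-1}\big((\nu-1)!\big)^2\ge\frac12\Big(\frac{16}{e^2}\Big)^{\nu-1}\ge1.$$

The Lagrange interpolant of $p$ at these points is therefore bounded at $\lambda_0$ by $\nu(2r)^{\nu-1}\le(4r)^\nu$, since $r\ge1$. The remainder equals

$$\frac1{2\pi i}\oint_{|\lambda-\lambda_0|=6r}\ \prod_{j=1}^\nu\frac{\lambda_0-x_j}{\lambda-x_j}\ \frac{p(\lambda)\,d\lambda}{\lambda-\lambda_0},$$

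and each factor of the product has modulus at most $1/2$. ∎

For $s\ge0$ let

$$\psi_s(\lambda):=\operatorname{Re}\sqrt{s-\lambda}=\Big(\frac{|s-\lambda|+s-\operatorname{Re}\lambda}2\Big)^{1/2}.$$

This function vanishes on $[s,\infty)$, is harmonic elsewhere, and satisfies $0\le\psi_0\le\psi_s\le\psi_0+\sqrt s$.

The Green function of the complement of $[s,t]$ with pole at infinity is

$$g_{s,t}(\lambda)=2\,\Big|\operatorname{Re}\operatorname{arsinh}\sqrt{(s-\lambda)/(t-s)}\Big|.$$

It is continuous on $\mathbf C$ and equals $\ln|\lambda|+O(1)$ at infinity. Off $[s,t]$ it is harmonic, with $|\nabla g_{s,t}|=|\lambda-s|^{-1/2}|\lambda-t|^{-1/2}$. Further,

$$\tfrac12\sqrt t\,g_{s,t}(\lambda)\to\psi_s(\lambda)\qquad(t\to\infty),\tag{8}$$

uniformly for bounded $s$ and $\lambda$.

**Lemma 4.2** *Let $k/L\to\tau$, where $0<\tau<\tau'$. There is a constant $C$ such that*

$$\frac1a\ln|p(\lambda)|\le\tau'\psi_0(\lambda)+C\ln(2+|\lambda|)+o(1),$$

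*where $o(1)$ is uniform for $p\in\mathcal P_k$ and for $\lambda$ in any bounded subset of $\mathbf C$.*

Proof. Put

$$\eta=1-(\tau/\tau')^2,\qquad C_1=78\,\Gamma\tau'/\sqrt\eta,\qquad\nu=\lceil(3C_1+3)a\rceil.$$

Choose a constant $R$ so large that $\sqrt R\ge12\Gamma$, that $\sqrt R\ge\pi^2(3C_1+4)^2$, and that

$$g_{1,2}(z)-g_{1,2}(x)\le\tfrac13\qquad\text{whenever }x\ge1,\ \ |z-x|\le6\Gamma x/\sqrt R.\tag{9}$$

This is possible because $g_{1,2}$ is continuous and $g_{1,2}(z)-\ln|z|$ has a limit at infinity.

Let $V$ be $k$ times the mean of $g_{s,t}$ over $s\in[R,2R]$ and $t\in[(1-\eta)M,M]$, and let $U=V+\nu g_{R,2R}$. The function $\ln|p|-U$ is subharmonic off $[R,M]$ and tends to $-\infty$ at infinity. Hence $H:=\max_{\mathbf C}|p|e^{-U}$ is attained at some $\lambda_0\in[R,M]$.

Put $r=\Gamma\sqrt{\lambda_0}$ and let $\Delta$ be the disc $|\lambda-\lambda_0|\le6r$. On $\Delta$ we have $|\lambda|\ge\lambda_0/2$.

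The mean of $|\lambda-s|^{-1/2}$ over any interval of length $\ell$ is at most $3/\sqrt\ell$. Treating $|\lambda|\le4R$ and $|\lambda|>4R$ separately, we see that its mean over $[R,2R]$ is at most $6/\sqrt{|\lambda|}$. Since $k\le\tau'L$, at nonreal points of $\Delta$ we get

$$|\nabla V|\le\frac{18k}{\sqrt{\eta M|\lambda|}}\le\frac{13\tau'a}{\sqrt{\eta\lambda_0}}.$$

By continuity, $V\le V(\lambda_0)+C_1a$ on $\Delta$. Together with (9) and the choice of $\lambda_0$, this gives

$$2^{-\nu}\max_\Delta|p|\le2^{-\nu}e^{C_1a+\nu/3}|p(\lambda_0)|\le e^{C_1a-\nu/3}|p(\lambda_0)|\le\tfrac12|p(\lambda_0)|.$$

Lemma 4.1 applies by (i), (iii) and the choice of $R$. It yields $|p(\lambda_0)|\le2(4\Gamma\sqrt{\lambda_0})^\nu$. Since $V\ge0$ and $\exp g_{1,2}(x)\ge\frac12\sqrt x$ for $x\ge1$, we obtain $H\le2(8\Gamma\sqrt R)^\nu$.

Finally, $\ln|p|\le\ln H+V+\nu g_{R,2R}$ on $\mathbf C$. Here $\nu=O(a)$, and (8) gives $V/a\le\tau'(\psi_0+\sqrt{2R})+o(1)$ on bounded sets. ∎

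### 4.2 Nearly coinciding eigenvalues

Multiplicities play no role in (1), so many coincidences between different bands would speed up the iteration. We exclude this by Jarník's argument [10] for lattice points on convex curves.

**Lemma 4.3** *Fix $X>0$ and $l<l'\le m_0$. The number of points of $S_{l'}\cap[0,X]$ within distance $a^{-3}$ of $S_l$ is $O(a^{2/3})$.*

Proof. We have $\varepsilon d_j=\Lambda(j/a)$, where $\Lambda(\xi)=4\beta\sin^2\big(\pi\xi/(2\sqrt\beta)\big)$ on $[0,\sqrt\beta]$. As $\beta\to\infty$, the functions

$$y(\xi):=\Lambda^{-1}\big(\Lambda(\xi)+b_{l'}-b_l\big)$$

converge in $C^2[0,\sqrt X]$ to $\big(\xi^2+(\omega_{l'}^2-\omega_l^2)/\pi^2\big)^{1/2}$. Thus $\Psi(t):=ay(t/a)$ satisfies $c_1/a\le\Psi''\le c_2/a$ on $[0,a\sqrt X]$, with constants $c_1,c_2>0$.

If $b_{l'}+\varepsilon d_i\le X$ is within $a^{-3}$ of $b_l+\varepsilon d_j$, then $i\le a\sqrt X$ and $j=\Psi(i)+O(a^{-2})$. Take three such pairs with $i_1<i_2<i_3$. The second divided difference of $j_1,j_2,j_3$ at these nodes differs from a value of $\Psi''/2$ by $O(a^{-2})$, so it lies in $(0,c_2/a]$.

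Its product with $(i_2-i_1)(i_3-i_2)(i_3-i_1)$ is an integer. Hence $i_3-i_1\ge(a/c_2)^{1/3}$, and the count follows. ∎

### 4.3 Division by the lowest bands

By the *upper limit* of a sequence of functions $u_N$ we mean

$$u(\lambda)=\limsup_{N\to\infty,\ \lambda'\to\lambda}u_N(\lambda').$$

If the $u_N$ are subharmonic and locally uniformly bounded above, then $u$ is subharmonic, where $u\equiv-\infty$ is allowed. Indeed, $u$ is the decreasing limit of the upper semicontinuous regularizations of $\sup_{N'\ge N}u_{N'}$, and both operations preserve subharmonicity [13, Sections 2.4 and 3.4].

Let $k/L\to\tau$ with $0<\tau<\tau'$. Take any sequence of nonzero polynomials $p=p_N\in\mathcal P_k$, and let $u$ be the upper limit of $a^{-1}\ln|p_N|$. By Lemma 4.2,

$$u(\lambda)\le\tau'\psi_0(\lambda)+C\ln(2+|\lambda|)\qquad(\lambda\in\mathbf C).\tag{10}$$

Put $v_\mu:=\sum_{l=1}^\mu\psi_{\omega_l^2}$, so that $v_\mu\ge\mu\psi_0$.

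**Lemma 4.4** *For $0\le\mu\le m_0$, the function $(u-v_\mu)^+$ is subharmonic in $\mathbf C$.*

Proof. The case $\mu=0$ is clear, so let $\mu\ge1$ and fix $X>0$. Call $\lambda$ *regular* if its distance from $S_1\cup\dots\cup S_\mu$ is at least $a^{-5}$. By (3), the points of one band are at least $12a^{-2}$ apart. Hence every point of $\mathbf C$ is the centre of a circle of radius at most $a^{-4}$ that consists of regular points.

The polynomial $\Phi_l(\lambda)=\chi((\lambda-b_l)/\varepsilon)$ has the zero set $S_l$. For $|\lambda|\le X+1$ and $l\le\mu$, write $\lambda=b_l+4\beta\sin^2(\zeta/(2N))$ with $\zeta=a\sqrt{\lambda-b_l}\,(1+o(1))$. By (4), uniformly in $\lambda$,

$$\Phi_l(\lambda)=\frac{\sin\zeta}\zeta(1+o(1)),\qquad|\operatorname{Im}\zeta|=a\,\psi_{\omega_l^2}(\lambda)+o(a).$$

Here $\zeta=O(a)$ and $d\lambda/d\zeta=O(1/a)$. So for regular $\lambda$, the distance from $\zeta$ to the nonzero multiples of $\pi$ is at least $a^{-5}$. This gives $ca^{-6}\le|\sin\zeta/\zeta|\,e^{-|\operatorname{Im}\zeta|}\le1$ with a constant $c>0$.

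For each $l\le\mu$, and each $x\in S_l\cap[0,X+1]$ within $a^{-3}$ of a band with smaller index, divide $\Phi_l$ by $\lambda-x$. Let $\Phi$ be the product of the resulting polynomials. Its zeros in $[0,X+1]$ are simple and more than $a^{-3}$ apart. By Lemma 4.3, the divisions change the logarithm of the modulus by $O(a^{2/3}\ln a)$ at the regular points considered. Therefore

$$\ln|\Phi(\lambda)|=a\,v_\mu(\lambda)+o(a)\qquad(\lambda\text{ regular},\ |\lambda|\le X+1).\tag{11}$$

Let $Z\subset S$ be the set of zeros of $\Phi$ in $[0,X]$; it has $O(a)$ elements. Integrating $1/\Phi$ over a regular circle about $x\in Z$, and using (11) and $v_\mu\ge0$, we get $|1/\Phi'(x)|\le e^{o(a)}$. The function

$$f(\lambda):=\frac{p(\lambda)}{\Phi(\lambda)}-\sum_{x\in Z}\frac{p(x)}{\Phi'(x)(\lambda-x)}$$

is holomorphic for $|\lambda|<X$. Since $|p|\le1$ on $Z$, the sum has modulus at most $e^{o(a)}$ at regular points. At these points (11) gives, uniformly,

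$$\tfrac1a\ln^+|f|=\big(\tfrac1a\ln|p|-v_\mu\big)^++o(1).$$

By the maximum principle on the regular circles, the upper limits of $a^{-1}\ln^+|f|$ and of $a^{-1}\ln|p|$ can be computed from regular points alone. For the same reason, the first sequence is locally uniformly bounded above. Thus on $|\lambda|<X$ the function $(u-v_\mu)^+$ is the upper limit of the subharmonic functions $a^{-1}\ln^+|f|$. As $X$ is arbitrary, the lemma follows. ∎

We also use the following Phragmén–Lindelöf principle. *Let $w$ be upper semicontinuous on $\mathbf C$, nonpositive on a closed half-line and subharmonic off it. If $w\le C\ln(2+|\lambda|)$, then $w\le0$.* For the half-line $(-\infty,0]$, this follows by applying the maximum principle to $w-t\operatorname{Re}\lambda^{1/4}$ and letting $t\downarrow0$.

**Proof of Theorem 3.1.** Since $E_k\le1$ is nonincreasing in $k$ and $F$ is continuous, it suffices to treat $m<\tau<m+1\le m_0$. In Proposition 3.1 we have $\vartheta\to0$ and $K/L\to1$. Hence $\liminf a^{-1}\ln(1/E_k)\ge F(\tau)$.

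For the opposite inequality, take $\tau'\in(\tau,m+1)$ and $u$ as above. By (10),

$$(u-v_{m+1})^+\le\big(C\ln(2+|\lambda|)-(m+1-\tau')\psi_0\big)^+.$$

The right side vanishes on some half-line $(-\infty,-x_0]$. Lemma 4.4 and the Phragmén–Lindelöf principle give $u\le v_{m+1}$. In particular, $u\le0$ on $[\omega_{m+1}^2,\infty)$.

Now consider

$$w:=(u-v_m)^+-(\tau'-m)\,\psi_{\omega_{m+1}^2}.$$

It vanishes on $[\omega_{m+1}^2,\infty)$ and is subharmonic off this half-line by Lemma 4.4. By (10), it is at most $C\ln(2+|\lambda|)$. Hence $w\le0$, which at the origin gives $u(0)\le F(\tau')$.

Thus $\limsup a^{-1}\ln|p_N(0)|\le F(\tau')$ for every sequence $p_N\in\mathcal P_k$. It remains to use (5) and let $\tau'\downarrow\tau$. ∎

## 5 Estimates for strong anisotropy: the staircase

In this section $B=D$ and $0<\beta=\varepsilon/h^2\le\beta_0$. We fix an integer $j\ge0$, the number of the step. The relations $\lesssim$ and $\asymp$ involve positive constants that depend only on $j$ and $\beta_0$, and $N\ge N_0(j,\beta_0)$ is assumed large enough. Put

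$$\rho_l:=N\sin(\pi l/N)\asymp\min\{l,N-l\}.$$

### 5.1 Interpolation on thin bands

By (4), $|\chi'(d_l)|=1/(2\rho_l^2)$, and

$$\chi(d_l+y)=y\,\chi'(d_l)\prod_{i\ne l}\Big(1+\frac y{d_l-d_i}\Big).$$

By (3), $|d_l-d_i|\ge4|l-i|(|l-i|+2)$, so $\sum_{i\ne l}|d_l-d_i|^{-1}\le3/8$. Consequently

$$|\chi(d_l+y)|\lesssim|y|\rho_l^{-2}\quad(|y|\le4\beta_0),\qquad|\chi(d_l+y)|\gtrsim|y|\rho_l^{-2}\quad(|y|\le1).\tag{12}$$

Let $1\le J\le j+1$ and $\gamma=\min\{1,\beta\}\asymp\beta$. Consecutive numbers among $0,\varepsilon d_1,\dots,\varepsilon d_{N-1},4\beta$ differ by at most $2\pi\beta/N$. So we can select $y_1,\dots,y_J\in(0,\gamma]$ among the $\varepsilon d_i$, with mutual distances at least $\gamma/(2J)$. The polynomial

$$W_J(x):=\prod_{i=1}^J\chi(x-y_i)$$

has $J(N-1)$ simple zeros $d_l+y_i\in S_l$. By (12),

$$|W_J|\lesssim\beta^J\rho_l^{-2J}\ \text{ on }S_l,\qquad|W_J'(d_l+y_i)|\gtrsim\beta^{J-1}\rho_l^{-2J}.\tag{13}$$

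The product in (4) and the symmetry $|\chi(4N^2-x)|=|\chi(x)|$ show that $|W_J|\ge1$ at real points outside $(0,4N^2+1)$. Since $\sum1/d_l<1/2$, we also have $|W_J|\lesssim1$ on $[-j,0]$.

**Lemma 5.1** *Let $k=(j+1)(N-1)-s$ with $1\le s\le N-1$. Then every $p\in\mathcal P_k$ satisfies*

$$|p(x)|\lesssim\beta^{-j}(N/s)^{2j+1}\qquad(-j\le x\le0).$$

Proof. Let $\nu=\lceil s/(j+1)\rceil$. With $\theta$ as in (4), the function

$$Q(x)=\Big(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Big)^{2j+2}$$

is a polynomial in $x$ of degree $(j+1)(\nu-1)\le s-1$. We have $Q\ge1$ for $x\le0$, and $Q(d_l+y_i)\le\min\{1,(N/(\nu l))^{2j+2}\}$.

The degree of $pQ$ is less than that of $W_{j+1}$. Lagrange's formula at the zeros of $W_{j+1}$, together with (13) and $\rho_l\le\pi l$, gives

$$|p(x)|\le|p(x)Q(x)|\lesssim\beta^{-j}\sum_{l\ge1}l^{2j}\min\Big\{1,\Big(\frac N{\nu l}\Big)^{2j+2}\Big\}\lesssim\beta^{-j}\Big(\frac N\nu\Big)^{2j+1}.$$

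Since $\nu\asymp s$, the lemma follows. ∎

### 5.2 The shape of the steps

**Theorem 5.1** *Let $B=D$, $0<\beta\le\beta_0$, $j\ge0$ and $N\ge N_0(j,\beta_0)$. If $k=(j+1)(N-1)-s$ with $1\le s\le N-1$, then*

$$E_k\asymp\beta^j\Big[\Big(\frac sN\Big)^{2j+1}+\beta\Big].$$

Proof. Lemma 5.1 and (5) give $E_k\gtrsim\beta^j(s/N)^{2j+1}$. The same lemma, for $j+1$ and $s=N-1$, gives $E_k\ge E_{(j+1)(N-1)}\gtrsim\beta^{j+1}$. This proves the lower estimate.

The upper estimate is trivial for $\beta>1$. So let $\beta\le1$, in which case $S\subset[0,4N^2]$, and put $t=s/N$. If $t>1/(4j+4)$, the polynomial $\chi^j$ suffices by (12).

Otherwise, determine $c_1,\dots,c_{j+1}$ from

$$\sum_ic_i=1,\qquad\sum_ic_i\,i^{2r+1}=0\quad(0\le r<j).$$

This generalized Vandermonde system with distinct positive nodes is nonsingular. The function $\varphi(z)=\sum_ic_i\sin(2iz)$, where $i$ is the summation index, is odd and $\pi$-periodic, and $|\varphi(z)|\lesssim|z|^{2j+1}$ for real $z$. Let

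$$G(x):=\sum_{i=1}^{j+1}c_i\,\frac{\sin\big((N-2is)\theta\big)}{N\sin\theta}.$$

This is a polynomial in $x$ of degree at most $N-1-s$. We have $G(0)=1$ if $j\ge1$, and $G(0)=1-2t\ge1/2$ if $j=0$.

On $[0,4N^2]$ we have $|G|\lesssim1$, so Markov's inequality gives $|G'|\lesssim1$ there. Further, by the symmetries of $\varphi$,

$$|G(d_l)|=\rho_l^{-1}\big|\varphi\big(\pi t\min\{l,N-l\}\big)\big|\lesssim t^{2j+1}\rho_l^{2j}.$$

Thus $|G|\lesssim t^{2j+1}\rho_l^{2j}+\beta$ on $S_l$. By (12), the polynomial $P=\chi^jG/G(0)$, of degree at most $k$, satisfies $|P|\lesssim\beta^j(t^{2j+1}+\beta)$ on $S$. ∎

**Remark 5.1** Let $\beta\to0$. During the first half of the block $j(N-1)\le k<(j+1)(N-1)$, the error changes by a bounded factor. During the second half it falls by a factor of order $\beta$. So the interruption of the superlinear phase seen in [1] recurs any prescribed number of times, once $\beta$ and $h$ are small enough.

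### 5.3 Drops within one iteration

If $\beta\asymp1$, Theorem 5.1 gives $E_{j(N+1)}\asymp1$. The average convergence factor up to that index is then $1-O(h)$, and one might expect the steps to be smoothed out. However, certain single iterations achieve as much as a number of average iterations proportional to $1/h$.

**Theorem 5.2** *Let $B=D$, $j\ge1$ and $\beta_0>0$. There are $c>0$ and $N_0$, depending only on $j$ and $\beta_0$, such that*

$$E_{j(N+1)}\le(1-c)\,E_{j(N+1)-1}\qquad(N\ge N_0,\ \ 0<\varepsilon\le\beta_0h^2).$$

Proof. Let $k=j(N+1)$. By Theorem 5.1, $E_k>0$. Choose $p\in\mathcal P_{k-1}$ and $T\in\mathcal P_k$ with $p(0)=1/E_{k-1}$ and $T(0)=1/E_k$.

By the alternation theorem (see e.g. [7]), $T$ takes the values $\pm1$ alternately at some points $x_0<\dots<x_k$ of $S$. The corresponding Lagrange polynomials $\ell_i$ have the sign $(-1)^i$ on $(-\infty,0]$. Therefore

$$T(x)=\sum_i|\ell_i(x)|\ge|\tilde p(x)|\qquad(x\le0,\ \ \tilde p\in\mathcal P_k).\tag{14}$$

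We first compare $p$ and $T$ at a point $-Y$, and then transfer the comparison to the origin.

Let $\hat M=4N^2+4\beta$. By (3), $S$ is invariant under $x\mapsto\hat M-x$. Lemma 5.1 with $s=N-2j$, applied to $p(x)$ and to $p(\hat M-x)$, gives

$$|p(-i)|+|p(\hat M+i)|\lesssim\beta^{-j}\qquad(1\le i\le j).$$

The polynomial

$$\Omega(x):=W_j(x)\prod_{i=1}^j\frac{(x+i)(\hat M+i-x)}{N^2}$$

has degree exactly $k$ and simple zeros. On $S_l$ the last product is $\asymp\rho_l^{2j}$. Hence (13) gives $|\Omega|\lesssim\beta^j$ on $S$, and $|\Omega'|\gtrsim\beta^{j-1}$ at the zeros of $W_j$. At the other $2j$ zeros, $|\Omega'|\ge1$.

Since $\deg p<k$, Lagrange's formula at the zeros of $\Omega$ yields, uniformly for $Y\ge2j$,

$$\frac{|p(-Y)|}{|\Omega(-Y)|}\lesssim\beta^{1-j}\sum_{l\ge1}\frac1{Y+4l^2}+\frac{\beta^{-j}}Y\lesssim\frac{\beta^{-j}}{\sqrt Y}.$$

By (14), $|\Omega(-Y)|\lesssim\beta^j\,T(-Y)$. So we can fix $Y=Y(j,\beta_0)$ such that $|p(-Y)|\le\frac12T(-Y)$.

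For $x\le0$ we have

$$T(x)-p(x)=\sum_i|\ell_i(x)|\big(1-(-1)^ip(x_i)\big),$$

and all terms are nonnegative. Moreover,

$$|\ell_i(-Y)|=\Pi\,\frac{x_i}{x_i+Y}\,|\ell_i(0)|,\qquad\Pi:=\prod_{r=0}^k\Big(1+\frac Y{x_r}\Big).$$

Since $x_i\ge4$, it follows that

$$\Pi\,\big(T(0)-p(0)\big)\ge T(-Y)-p(-Y)\ge\frac12T(-Y)\ge\frac{2\,\Pi}{4+Y}\,T(0).$$

As $p(0)/T(0)=E_k/E_{k-1}$, the theorem holds with $c=2/(4+Y)$. ∎

## 6 Conclusions

For the anisotropic test problem, the ratio $\varepsilon/h^2$ separates two kinds of superlinear convergence. If $h^2\ll\varepsilon\ll1$, the low parts of the bands are used up one band after another. Each takes $h^{-1}\varepsilon^{-1/2}$ iterations, and the convergence curve is a polygon. If $\varepsilon=O(h^2)$, all bands are treated together in rounds of about $1/h$ iterations, and the curve is a staircase. The four tests in [1, Figure 3] have $\varepsilon/h^2\approx164,\ 16,\ 1.6$ and $0.16$, so they cross this threshold, in agreement with the change of behaviour described there.

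The results hold in exact arithmetic and for a fixed number of sides or steps. The polygon is also followed by individual runs whose initial error satisfies the condition of Corollary 3.2. The theorems of Section 5 concern the worst-case error only, and Theorem 5.2 does not exclude further drops at other iterations.
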